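# The Cost of Representing Matrix Products Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m$ be a fixed modulus that is not a prime power, and let $\omega^-$ and $\omega^+$ be the least and the greatest exponent of matrix multiplication over the fields $F_p$, $p\mid m$. We show that a 0-a-strong representation of the $n\times n$ matrix product costs $n^{\omega^-+o(1)}$ multiplications. We prove the corresponding result for every fixed tensor contraction on multilinear $\Sigma\Pi\Sigma$ circuits.

For 1-a-strong representations of the matrix product with at most $Kn^3$ monomials, we prove the lower bound $\Omega((n^3/K)^{2/3})$ and the upper bound $(n^3/K)^{\omega^+/3}n^{o(1)}$. The upper bound is optimal among representations whose monomials have a transitive symmetry in each of the three indices.

## 1 Introduction

Write $\omega_p$ for the exponent of matrix multiplication over $F_p$. Strassen [Str69] proved that $\omega_p<2.81$, and Coppersmith and Winograd [CW90] that $\omega_p<2.376$. The bound $9/4$ was recently obtained over the complex numbers [Ope26], and then over every field [Lü26], [ABZ26]. A matching lower bound has been proposed (see the account in [Fen26]). Nothing below depends on the value of $\omega_p$.

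Grolmusz [Gro03a] showed that, modulo a number such as 6, a *1-a-strong representation* of the matrix product can be computed with $n^{2+o(1)}$ multiplications. He later reduced this to $n^{o(1)}$ [Gro03b]. Such a representation contains all the correct monomials, together with *surplus* monomials. He asked whether savings are also possible for *0-a-strong representations* of the matrix product or the matrix-vector product. These have no surplus, and each correct monomial only has to appear modulo one prime-power factor. For elementary symmetric polynomials they are far cheaper than the exact values [Gro02].

We determine the cost of having no surplus, and we bound the saving that a given amount of surplus can bring.

**No surplus.** Consider any polynomial obtained by multiplying a fixed number of tensors and summing over shared indices. On multilinear $\Sigma\Pi\Sigma$ circuits, its 0-a-strong representations have the same exponent as its exact computation modulo the most favorable prime divisor of $m$ (Theorem 10). Thus a better exponent in Grolmusz's problem is the same thing as a better exponent for the exact product in one characteristic. For the matrix-vector product the optimum is exactly $\lceil n^2/\ell\rceil$, where $\ell$ is the number of prime divisors of $m$.

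**Bounded surplus.** If a 1-a-strong representation of the matrix product has $M$ monomials and is computed with $t$ multiplications, then
$$t^{3/2}M=\Omega(n^6).$$
The surplus may be placed arbitrarily here. In particular, $n^{o(1)}$ multiplications force $n^{6-o(1)}$ of the $n^6$ possible monomials to appear. We also find the exact exponent of the trade-off for two classes: representations with transitive symmetry, and representations formed entry by entry, as in [Gro03a] (Theorem 16).

The closest earlier work is the separation argument of [Ope26, Proposition 3.1], formulated by Li [Li26] as the untwisting lemma. Li deduced that the support rank exponent of Cohn and Umans [CU13] equals the ordinary exponent. Following Vrana [Vra24], he also treated matrix products with missing terms. For the matrix product itself, our 0-a-strong lower bound follows directly from [Li26, Theorem 2.11].

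We extend the separation argument to any number of factors, with an index shared by any subset of them. Ranks and support ranks of such forms were studied in [CVZ19] and [BCZ17]. The results just mentioned allow no surplus. Over the reals, forms with additional monomials were studied in [AZ23], with the error measured by the size of the coefficients; see also [Fen26]. Our bounds use only the number of monomials.

Two questions are not settled here. For arbitrary surplus, our lower and upper bounds have the same exponent only if $\omega^+=2$ or $K=n^{3-o(1)}$. We also do not decide whether $\omega_p$ depends on $p$.

## 2 Preliminaries

Throughout, $m=q_1q_2\cdots q_\ell$ is fixed, where $\ell\ge2$ and the $q_j=p_j^{e_j}$ are powers of distinct primes. We write $[n]=\{0,1,\ldots,n-1\}$. We need Grolmusz's notions only for polynomials with coefficients 0 and 1.

**Definition 1 ([Gro03a])** *Let $f$ have coefficients 0 and 1. A polynomial $g$ over $Z_m$ is a*

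- *0-a-strong representation of $f$, if it has no monomials outside $f$, and the coefficient in $g$ of each monomial of $f$ is 0 or 1 modulo every $q_j$, and is 1 modulo at least one $q_j$;*
- *1-a-strong representation of $f$, if each monomial of $f$ has coefficient 1 in $g$, and every other coefficient of $g$ is 0 modulo at least one $q_j$.*

A *form* is a polynomial which is linear and homogeneous in each of $d\ge2$ disjoint groups of variables.

**Definition 2** *The rank $R(g)$ of a form $g$ over a ring is the least $t$ such that $g$ is a sum of $t$ products of $d$ linear forms, one from each group. The asymptotic rank is*
$$\widetilde R(g)=\lim_{N\to\infty}R(g^{\otimes N})^{1/N}\le R(g).$$

Here $\otimes$ is the Kronecker product: its variables are pairs of variables from corresponding groups, and the coefficients multiply. The rank is the number of product gates in a multilinear $\Sigma\Pi\Sigma$ circuit respecting the groups.

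A bilinear map is written as a trilinear form by multiplying each output by a new variable. Its rank is then the number of multiplications in an optimal bilinear algorithm. All representations below are forms, and "number of multiplications" means rank.

A *restriction* of $g$ is obtained by linear substitutions within the groups. It increases neither $R$ nor $\widetilde R$. We write $\bigoplus$ for a sum of forms on disjoint variables, and $a\odot g$ for the direct sum of $a$ copies of $g$. By the Chinese Remainder Theorem, the rank over $Z_m$ is the maximum of the ranks over the rings $Z_{q_j}$.

**Definition 3** *A pattern is a list $H=(S_1,\ldots,S_s)$ of non-empty subsets of $\{1,\ldots,d\}$. Its contraction with ranges $n_1,\ldots,n_s$ is*
$$f_H=\sum_{i\in[n_1]\times\cdots\times[n_s]}X_i,\qquad X_i=\prod_{v=1}^d x^{(v)}_{(i_a\,:\,v\in S_a)}.$$
*We write $f_{H,n}$ if all ranges are $n$. The contraction of a single set $S$ with range $n$ is denoted by $E_S(n)$.*

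Thus $f_H=E_{S_1}(n_1)\otimes\cdots\otimes E_{S_s}(n_s)$. The rank of $f_{H,n}$ is monotone and submultiplicative in $n$. Hence over $F_p$ there is an exponent $\omega_p(H)$ such that
$$R(f_{H,n})=n^{\omega_p(H)+o(1)},\qquad \widetilde R(f_{H,n})=n^{\omega_p(H)}.$$
Let $\omega^-(H)$ and $\omega^+(H)$ be the minimum and the maximum of $\omega_p(H)$ over the primes $p\mid m$.

**Example 4** *A single edge gives the dot-product, and a path with two edges gives the matrix-vector product. A cycle gives the trace of a product of matrices. The triangle gives the matrix product*
$$\langle a,b,c\rangle=\sum_{i\in[a],\,j\in[b],\,k\in[c]}x_{ij}y_{jk}z_{ki}.$$

For the triangle we omit $H$. Multiplying the three cyclic shifts of $\langle a,b,c\rangle$ shows that, over $F_p$,
$$\widetilde R(\langle a,b,c\rangle)\ge(abc)^{\omega_p/3}.\tag{1}$$
As usual, $\omega_p(1,\gamma,1)$ is the exponent of $\langle n,\lceil n^\gamma\rceil,n\rangle$ over $F_p$.

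The following facts are standard for $d=3$; see [Sch81] and [BCS97, Chapter 15]. We include the proofs for general $d$.

**Lemma 5** *Work over the algebraic closure $\overline{F}_p$.*

*(i) If $g$ has coefficients in $F_p$, then $\widetilde R(g)$ is the same over $F_p$ and over $\overline F_p$.*

*(ii) Give the variables integer weights so that every monomial of $g$ has non-negative total weight. The part $g_0$ of weight zero satisfies $\widetilde R(g_0)\le\widetilde R(g)$.*

*(iii) $\widetilde R(a\odot g)=a\widetilde R(g)$.*

**Proof:** (i) A decomposition of $g^{\otimes t}$ with $r$ terms is defined over an extension of some finite degree $e$. Take its $N$th power, expand the linear forms in a basis of the extension, and apply an $F_p$-linear functional sending 1 to 1. Over $F_p$ this gives $R(g^{\otimes tN})\le e^dr^N$. Let $N$, and then $t$, tend to infinity. The reverse inequality is trivial.

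(ii) Multiply each variable of weight $w$ by $\tau^w$. The $N$th power of the resulting form is a polynomial in $\tau$ of degree $O(N)$, with constant term $g_0^{\otimes N}$. Interpolation at non-zero points gives $R(g_0^{\otimes N})\le O(N)R(g^{\otimes N})$.

(iii) Only the lower bound needs proof, and we may assume $g\ne0$. Put $h=g^{\otimes t}$, $A=a^t$ and $r=R(A\odot h)\ge A$. The form $A\odot h^{\otimes(N+1)}$ is a restriction of $r\odot h^{\otimes N}$, so
$$R(A\odot h^{\otimes(N+1)})\le\lceil r/A\rceil\,R(A\odot h^{\otimes N}).$$
Hence $\widetilde R(g)^t=\widetilde R(h)\le 2r/a^t$. Take $t$th roots and let $t\to\infty$. □

The next lemma is elementary, and we claim no novelty for it.

**Lemma 6** *Let $f$ be a form over the integers which is non-zero modulo $p$. Its asymptotic ranks over $Z_{p^e}$ and over $F_p$ are equal. Consequently, over $Z_m$,*
$$R(f_{H,n})=n^{\omega^+(H)+o(1)},\qquad R(\langle n,\lceil n^\gamma\rceil,n\rangle)=n^{\max_{p\mid m}\omega_p(1,\gamma,1)+o(1)}.$$

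**Proof:** Reduction modulo $p$ does not increase rank. Conversely, lift a decomposition with $r$ terms from $F_p$ to the integers. Then $f=f'+ph$, where $f'$ has rank at most $r$. In the expansion of $(f'+ph)^{\otimes N}$, all terms with at least $e$ factors $ph$ vanish modulo $p^e$. So the rank of $f^{\otimes N}$ over $Z_{p^e}$ is at most
$$\sum_{j<e}\binom Nj r^{N-j}R(h)^j\le r^NN^{O(1)}.$$
Applying this to every power of $f$ proves the first assertion. The second follows because each form in question is a restriction of the $\lceil\log_{n_0}n\rceil$th power of the form with parameter $n_0$, where $n_0$ is a large constant. □

Our upper bounds use the polynomial of Barrington, Beigel and Rudich, as Grolmusz's do.

**Lemma 7 ([BBR94])** *There is a multilinear polynomial $Q(z_1,\ldots,z_L)$ over $Z_m$, of degree $O(\sqrt L)$, with the following values on $\{0,1\}^L$. It is 0 or 1 modulo each $q_j$. It is 1 at the origin, and at every other point it is 0 modulo at least one $q_j$.*

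**Proof:** Let $W=\sum z_r$, and let $P_j$ be the least power of $p_j$ exceeding $L^{1/\ell}$. Define $Q$ on $\{0,1\}^L$ by
$$Q\equiv\binom{W+P_j-1}{P_j-1}^{q_j}\pmod{q_j}.$$
The binomial coefficient is an integer combination of the elementary symmetric polynomials of degree less than $P_j$. By Lucas' theorem, $Q$ is 1 modulo $q_j$ if $P_j\mid W$, and is 0 otherwise. Finally, $\prod_jP_j>L$. □

## 3 On 0-a-strong representations

The following lemma passes an index shared by some of the groups to all of them. The groups that shared it receive a new common index in exchange. The case $d=3$, $|S|=2$, and the use of square weights to prove it, are from [Ope26]; see also [Li26, Lemma 2.3].

**Lemma 8** *Let $g=\sum_{h\in[n]}g_h$ be a form over $\overline F_p$, and let $\emptyset\ne S\subseteq\{1,\ldots,d\}$. Suppose that the variables of the groups in $S$ are divided into classes $h\in[n]$, and that $g_h$ uses only class $h$ in these groups. Then*
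$$\widetilde R\Big(E_S(n)\otimes\bigoplus_h g_h\Big)\le 2dn\,\widetilde R(g).$$

**Proof:** Let $S=\{1,\ldots,\sigma\}$. Make $n$ copies $x_u$, $u\in[n]$, of every variable $x$. For $u=(u_1,\ldots,u_d)\in[n]^d$, let $g_{h,u}$ be $g_h$ written in copy $u_v$ of group $v$, for each $v$. Put
$$A=\sum_{v=2}^{\sigma}(u_v-u_1),\qquad B=\sum_{v>\sigma}(u_v-h),\qquad G=\sum_{h,u\,:\,A+B=0}g_{h,u}.$$

In $g$, replace each variable $x$ of group 1 and class $h$ by
$$\sum_{u\in[n]}\tau^{-(\sigma-1)u-(d-\sigma)h}x_u,$$
and each other variable $x$ by $\sum_{u\in[n]}\tau^ux_u$. The result is $\sum_{h,u}\tau^{A+B}g_{h,u}$. Since $|A+B|\le(d-1)(n-1)$, interpolation expresses $G$ as a sum of at most $2dn$ restrictions of $g$. Hence $\widetilde R(G)\le2dn\widetilde R(g)$.

We now apply Lemma 5(ii) twice. On the terms of $G$ we have $B=-A$, so
$$\sum_{v>\sigma}(u_v-h)^2=\sum_{v>\sigma}u_v^2+\sum_{v=2}^{\sigma}2hu_v-\big(2(\sigma-1)hu_1+(d-\sigma)h^2\big).$$
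Each summand on the right is determined by a single variable of the monomial, because the variables of the groups in $S$ carry $h$. Use these summands as weights. The terms of weight zero are those with $u_v=h$ for all $v>\sigma$.

On these terms $B=0$, and therefore $A=0$. Consequently,
$$\sum_{v=2}^{\sigma}(u_v-u_1)^2=\sum_{v=2}^{\sigma}u_v^2-(\sigma-1)u_1^2.$$
This is again a sum of weights of variables. Its zero terms are those with $u_1=\cdots=u_\sigma$.

For each $h$, what remains is $E_S(n)\otimes g_h$. Different values of $h$ use different classes in the groups of $S$, and different copies in the other groups. So the sum over $h$ is direct. □

**Theorem 9** *Let $H$ be a pattern with ranges $n_1,\ldots,n_s$. Let $g=\sum_ic_iX_i$ be a form over $F_p$ in which exactly $N$ of the coefficients $c_i$ are non-zero. Then*
$$R(g)\ge\widetilde R(g)\ge\frac{N}{n_1\cdots n_s}\,\widetilde R(f_H).$$

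**Proof:** By Lemma 5(i) we may work over $\overline F_p$. Let $g_{i_1\ldots i_a}$ be the part of $g$ in which the first $a$ indices have the given values, and put
$$g^{(a)}=E_{S_1}(n_1)\otimes\cdots\otimes E_{S_a}(n_a)\otimes\bigoplus_{i_1,\ldots,i_a}g_{i_1\ldots i_a}.$$
Lemma 8 applies to $g^{(a-1)}$, with $S=S_a$ and with the classes given by $i_a$. It yields $\widetilde R(g^{(a)})\le2dn_a\widetilde R(g^{(a-1)})$.

We have $g^{(0)}=g$, and after rescaling the variables, $g^{(s)}=N\odot f_H$. By Lemma 5(iii),
$$N\widetilde R(f_H)\le(2d)^sn_1\cdots n_s\,\widetilde R(g).$$
Apply this inequality to $g^{\otimes t}$, which has the same pattern, ranges $n_a^t$ and $N^t$ terms. Taking $t$th roots and letting $t\to\infty$ removes the factor $(2d)^s$. □

In particular, the support rank exponent of every pattern over $F_p$ equals its ordinary exponent.

We can also require some of the indices to be different. For a set $D$ of two-element subsets of $\{1,\ldots,s\}$, let $f^D_{H,n}$ be the sum of those $X_i$ with $i_a\ne i_b$ for all $\{a,b\}\in D$. An example is the polynomial $\sum_{i\ne j}x_iy_j$ on which [Gro03a] is based. Its pattern has exponent 0.

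Our first main theorem is the following.

**Theorem 10** *Fix $H$ and $D$. Let $t(n)$ be the least rank of a 0-a-strong representation of $f^D_{H,n}$ modulo $m$.*

*(i) We have*
$$\frac{1-|D|/n}{\ell}\,n^{\omega^-(H)}\le t(n)\le n^{\omega^+(H)+o(1)}.$$

*(ii) If $D=\emptyset$, then $t(n)=n^{\omega^-(H)+o(1)}$.*

*(iii) If $D=\emptyset$ and $H$ is a bipartite graph with $s$ edges, then $t(n)=\lceil n^s/\ell\rceil$.*

**Proof:** (i) The form $f^D_{H,n}$ has at least $(1-|D|/n)n^s$ monomials. In a representation, each of them has a non-zero coefficient modulo some $p_j$, and there are no other monomials. One prime serves at least a $1/\ell$ fraction of them. Reduce modulo this prime and apply Theorem 9.

For the upper bound we use perfect hashing, as in [Gro02]. A random map $[n]\to[s^2]$ is injective on a given set of at most $s$ elements with probability at least $1/2$. So there are $L=O(\log n)$ maps $\varphi_1,\ldots,\varphi_L$ such that, on each such set, one of them is injective.

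Let $z_r(i)=1$ if $\varphi_r(i_a)\ne\varphi_r(i_b)$ for all $\{a,b\}\in D$, and let $z_r(i)=0$ otherwise. The vector $z(i)$ is zero exactly when $i$ violates one of the required inequalities. By Lemma 7,
$$\sum_i\big(1-Q(z(i))\big)X_i$$
is a 0-a-strong representation of $f^D_{H,n}$.

Each $z_r$ is a sum of $O(1)$ functions of the shape $\psi_1(i_1)\cdots\psi_s(i_s)$. Hence $1-Q(z(i))$ is a sum of $L^{O(\sqrt L)}=n^{o(1)}$ such functions. Multiplying the coefficients of $f_{H,n}$ by one of them only rescales variables. Now use Lemma 6.

(ii) Choose $j$ with $\omega_{p_j}(H)=\omega^-(H)$. Take the form equal to $f_{H,n}$ modulo $q_j$ and to 0 modulo the other prime powers, and use Lemma 6.

(iii) Merging the groups on each side of the bipartition turns $f_{H,n}$ into an identity matrix of order $n^s$. So $\omega_p(H)=s$, and (i) gives the lower bound.

For the upper bound, split the monomials into $\ell$ sets of size at most $\lceil n^s/\ell\rceil$. Take the form equal to the sum of the $j$th set modulo $q_j$, for each $j$. □

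**Corollary 11** *Modulo $m$, optimal bilinear algorithms for 0-a-strong representations use*

*(i) exactly $\lceil n/\ell\rceil$ multiplications for the dot-product;*

*(ii) exactly $\lceil n^2/\ell\rceil$ multiplications for the matrix-vector product;*

*(iii) $n^{\omega^-+o(1)}$ multiplications for the matrix product.*

*The exponent in (iii) is smaller than that of the exact product modulo $m$ if and only if $\omega_p\ne\omega_{p'}$ for two prime divisors $p,p'$ of $m$.* □

## 4 On 1-a-strong representations

We now consider trilinear forms in the variables of $\langle n,n,n\rangle$. Their monomials are
$$x_{ij}\,y_{j'k}\,z_{k'i'},$$
and each is described by three index pairs $(i,i')$, $(j,j')$, $(k,k')$. A monomial is *correct* if $i=i'$, $j=j'$ and $k=k'$.

We use a familiar observation on sparse matrices.

**Lemma 12** *Let a $w\times w$ matrix over a field have non-zero diagonal entries, and at most $\Delta$ non-zero entries in each row. Then its rank is at least $w/\Delta$.*

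**Proof:** The supports of the rows in a row basis cover all $w$ columns. □

The coefficient of a pair $yz$ in a trilinear form $g$ is a linear form in the $x$'s. Let $r_1$ be the dimension of the span of these linear forms. Define $r_2$ for the $y$'s and $r_3$ for the $z$'s in the same way. Each of the three numbers is at most $R(g)$.

**Theorem 13** *Let $g$ be a trilinear form in the variables of $\langle n,n,n\rangle$, over any field. Suppose that all correct monomials have non-zero coefficients, and that $g$ has at most $Kn^3$ monomials. Then*
$$r_1r_2r_3\ge\frac{n^6}{2^{13}K^2},\qquad\text{and hence}\qquad R(g)\ge\frac1{21}\Big(\frac{n^3}{K}\Big)^{2/3}.$$

**Proof:** Put $D_2=n^2/(8r_2)$ and $D_3=n^2/(8r_3)$. Repeat the following operations for as long as possible.

- If the coefficient of a pair $xz$ is non-zero and involves fewer than $D_2$ of the $y$'s, set these $y$'s to zero.
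- If the coefficient of a pair $xy$ is non-zero and involves fewer than $D_3$ of the $z$'s, set these $z$'s to zero.

The first operation lowers the dimension of the span of the linear forms in the $y$'s, since it annihilates a non-zero member. The second does not raise this dimension. So the first operation occurs at most $r_2$ times, and at most $n^2/8$ of the $y$'s are deleted. Similarly, at most $n^2/8$ of the $z$'s are deleted.

Call the remaining form $g'$. Each variable lies in $n$ correct monomials, so at least $3n^3/4$ correct monomials survive.

Say that two variables are *adjacent* if they occur together in a monomial of $g'$. An adjacent pair $xy$ occurs in at least $D_3$ monomials, so there are at most $Kn^3/D_3$ such pairs. Likewise, there are at most $Kn^3/D_2$ adjacent pairs $xz$.

For $k\in[n]$ and a variable $x$, put
$$\alpha_k(x)=|\{j:y_{jk}\text{ is adjacent to }x\}|,\qquad\beta_k(x)=|\{i:z_{ki}\text{ is adjacent to }x\}|.$$
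Over the $n^3$ pairs $(k,x)$, the average of $\alpha$ is at most $K/D_3$, and the average of $\beta$ is at most $K/D_2$. Call $(k,x_{ij})$ *good* if $x_{ij}y_{jk}z_{ki}$ survives and
$$\alpha_k(x_{ij})\le8K/D_3,\qquad\beta_k(x_{ij})\le8K/D_2.$$
By Markov's inequality, at least $(3/4-1/8-1/8)n^3=n^3/2$ pairs are good. Fix $k$ for which the set $W=\{x:(k,x)\text{ is good}\}$ has at least $n^2/2$ elements.

Form the $W\times W$ matrix whose entry in row $x$ and column $x_{ij}$ is the coefficient of $x\,y_{jk}z_{ki}$ in $g'$. The variables $y_{jk}$ and $z_{ki}$ have survived, so this is also the coefficient in $g$. The matrix therefore has rank at most $r_1$.

Its diagonal entries are non-zero. Row $x$ has at most $\alpha_k(x)\beta_k(x)\le64K^2/(D_2D_3)$ non-zero entries. By Lemma 12,
$$r_1\ge\frac{n^2D_2D_3}{128K^2}=\frac{n^6}{2^{13}K^2r_2r_3}.$$
The bound on $R(g)$ follows because $2^{13}<21^3$. □

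The first inequality is sharp up to its constant. Split the three ranges into blocks of sizes $b_1,b_2,b_3$ dividing $n$. Give coefficient 1 to each monomial whose three index pairs each lie within a block. Then $K=b_1b_2b_3$ and $r_1r_2r_3=n^6/K^2$.

For two classes of forms we can replace these dimensions by the full cost of matrix multiplication.

**Definition 14** *A trilinear form in the variables of $\langle n,n,n\rangle$ is*

- *transitive, if its set of monomials is invariant under $\Gamma_1\times\Gamma_2\times\Gamma_3$, where $\Gamma_a$ is a transitive permutation group on $[n]$ acting simultaneously on both members of the $a$th index pair;*
- *entrywise, if all its monomials satisfy $i=i'$ and $k=k'$.*

*A representation modulo $m$ is transitive if its reduction modulo each $p\mid m$ is transitive.*

Transitivity places no condition on the values of the non-zero coefficients. In an entrywise representation, each output depends only on the appropriate row of the first matrix and column of the second. The representation of [Gro03a, Theorem 8] is entrywise.

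**Theorem 15** *If a non-zero transitive form $g$ over $F_p$ has at most $Kn^3$ monomials, then*
$$R(g)\ge(n^3/K)^{\omega_p/3}.$$

**Proof:** Regard the set of monomials as a subset $\Sigma\subseteq[n]^2\times[n]^2\times[n]^2$. Its projection to the first pair is a bipartite graph. By transitivity, all left vertices $i$ have the same degree $K_1$.

Choose an edge whose fiber $\Sigma'$ in $\Sigma$ is smallest, so that $|\Sigma'|\le|\Sigma|/(nK_1)$. Every edge in its $\Gamma_1$-orbit $O$ has the same fiber. Also, $O$ covers all right vertices.

Choose edges $(i_1,i'_1),(i_2,i'_2),\ldots$ of $O$ successively, with $i'_v$ not adjacent to any $i_u$, $u<v$. Each choice excludes at most $K_1$ right vertices, so we obtain $a\ge n/K_1$ edges. Their left ends are distinct, and so are their right ends.

Set to zero all variables whose index $i$ or $i'$ was not chosen. In a remaining monomial the first pair is $(i_u,i'_v)$ with $v\le u$. Give weight $u$ to the variables $x_{i_uj}$, weight $-v$ to the variables $z_{k'i'_v}$, and weight 0 to the $y$'s. By Lemma 5(ii) we may keep just the monomials with $u=v$. After relabeling, the set of monomials is
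$$\{(u,u):u\in[a]\}\times\Sigma'.$$

The set $\Sigma'$ is invariant under $\Gamma_2\times\Gamma_3$. Repeat the argument for the second pair, and then for the third. We obtain degrees $K_2,K_3$ with $n^3K_1K_2K_3\le|\Sigma|$, and ranges $b\ge n/K_2$, $c\ge n/K_3$.

The final form has exactly the monomials of $\langle a,b,c\rangle$, and $abc\ge n^3/K$. Its asymptotic rank is at most that of $g$. Theorem 9 and (1) complete the proof. □

Our second main theorem collects the consequences.

**Theorem 16** *Consider the 1-a-strong representations modulo $m$ of the $n\times n$ matrix product having at most $Kn^3$ monomials, where $1\le K\le n^3$.*

*(i) Their least rank $t$ satisfies*
$$\frac1{21}(n^3/K)^{2/3}\le t\le(n^3/K)^{\omega^+/3}\,n^{o(1)}.$$

*(ii) Every transitive one has rank at least $(n^3/K)^{\omega^+/3}$. If $n$ is a power of 2, the upper bound in (i) is attained by a transitive one.*

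*(iii) Let $K=n^\kappa$, with $0\le\kappa\le1$ fixed. The least rank of an entrywise one is*
$$n^{\max_{p\mid m}\omega_p(1,1-\kappa,1)+o(1)}.$$

**Proof:** All correct monomials have coefficient 1 modulo every $p\mid m$. So the lower bounds in (i) and (ii) follow from Theorems 13 and 15.

For the lower bound in (iii), reduce the representation modulo any $p\mid m$. We obtain
$$g=\sum_{i,k}z_{ki}B_{ik},$$
where $B_{ik}$ is a bilinear form in row $i$ of $x$ and column $k$ of $y$. Its matrix has 1's on the diagonal.

At least $n^2/2$ of these matrices have at most $2Kn$ non-zero entries. In such a matrix, at least $n/2$ rows have at most $4K$ non-zero entries. Lemma 12, applied to the corresponding principal submatrix, shows that its rank is at least $w=\lceil n/(8K)\rceil$.

Apply Lemma 8 to the index $i$, and then to the index $k$. This gives
$$\widetilde R\Big(\langle n,1,n\rangle\otimes\bigoplus_{i,k}z_{ki}B_{ik}\Big)\le36n^2\,\widetilde R(g).$$
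The form on the left restricts to at least $n^2/2$ disjoint copies of $\langle n,w,n\rangle$. Since $8w\ge n^{1-\kappa}$, Lemma 5(iii) gives
$$R(g)\ge\frac{\widetilde R(\langle n,w,n\rangle)}{72}\ge\frac{\widetilde R(\langle n,8w,n\rangle)}{576}\ge\frac{n^{\omega_p(1,1-\kappa,1)}}{576}.$$

For the upper bounds we apply Grolmusz's compression [Gro03a], [Gro03b] inside blocks, and multiply exactly across blocks. Let $b=2^L\le n$, and split $[n]$ into consecutive blocks of length $b$, the last possibly shorter.

Put $M(i,i')=0$ if $i$ and $i'$ lie in different blocks. Otherwise put $M(i,i')=Q(z)$, where $z\in\{0,1\}^L$ records which of their last $L$ binary digits differ. For $b=1$, let $M$ be the identity matrix.

By Lemma 7, the diagonal entries of $M$ are 1, and each other entry is 0 modulo some $q_j$. Each bit $z_r$ is a sum of two products $\varphi(i)\psi(i')$. So the $b\times b$ block of $M$ has rank $\rho=n^{o(1)}$.

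For (i), let $b$ be the largest power of 2 not exceeding $K^{1/3}$, and take
$$g=\sum M(i,i')M(j,j')M(k,k')\,x_{ij}y_{j'k}z_{k'i'}.$$
This is a 1-a-strong representation with at most $b^3n^3\le Kn^3$ monomials. With $n'=\lceil n/b\rceil\le4n/K^{1/3}$, it is a restriction of the Kronecker product of $\langle n',n',n'\rangle$ and a form of rank at most $\rho^3$. Lemma 6 gives the stated bound.

If $n$ is a power of 2, then $M$ is invariant under the simultaneous bitwise addition of a constant to both arguments. Hence $g$ is transitive, which completes (ii).

For (iii), let $b$ be the largest power of 2 not exceeding $K$, and take
$$g=\sum M(j,j')\,x_{ij}y_{j'k}z_{ki}.$$
This representation is entrywise and has at most $Kn^3$ monomials. Its rank is at most $\rho R(\langle n,\lceil n/b\rceil,n\rangle)$, and Lemma 6 applies again. □

Part (iii) determines how much surplus the near-quadratic algorithm of [Gro03a] needs. An entrywise representation with at most $n^{3+\kappa}$ monomials and $n^{2+o(1)}$ multiplications exists if and only if $\omega_p(1,1-\kappa,1)=2$ for every $p\mid m$.

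## 5 Open problems

Does Theorem 15 remain true, up to a factor $n^{o(1)}$, if transitivity is replaced by the presence of all correct monomials? This would close the gap in Theorem 16(i). We do not know the answer even for $K=2$.

By Corollary 11, any polynomial advantage of 0-a-strong representations over the exact matrix product must come from a difference between two of the exponents $\omega_p$. Is there a pattern $H$ for which $\omega_p(H)$ depends on $p$?

## References

[ABZ26] A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

[AZ23] J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. In *Proc. FOCS*, 2023.

[BBR94] D. A. M. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Comput. Complexity*, 4:367–382, 1994.

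[BCS97] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[BCZ17] H. Buhrman, M. Christandl, and J. Zuiddam. Nondeterministic quantum communication complexity: the cyclic equality game and iterated matrix multiplication. In *Proc. ITCS*, 2017.

[CU13] H. Cohn and C. Umans. Fast matrix multiplication using coherent configurations. In *Proc. SODA*, 2013.

[CVZ19] M. Christandl, P. Vrana, and J. Zuiddam. Asymptotic tensor rank of graph tensors: beyond matrix multiplication. *Comput. Complexity*, 28:57–111, 2019.

[CW90] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 9(3):251–280, 1990.

[Fen26] P. Feng. Arithmetic tensor geometry and the cost of sharing information. arXiv:2612.21913, 2026.

[Gro02] V. Grolmusz. Computing elementary symmetric polynomials with a sub-polynomial number of multiplications. Technical Report TR02-052, ECCC, 2002.

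[Gro03a] V. Grolmusz. Near quadratic matrix multiplication modulo composites. arXiv:cs/0301004, 2003.

[Gro03b] V. Grolmusz. Defying dimensions mod 6. arXiv:cs/0307020, 2003.

[Li26] Baitian Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

[Lü26] H. Lü. Polynomial separation of a shared tensor leg and matrix multiplication in arbitrary characteristic. arXiv:2610.18914, 2026.

[Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[Sch81] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.*, 10(3):434–455, 1981.

[Str69] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13:354–356, 1969.

[Vra24] P. Vrana. Partial and weighted matrix multiplication. Preprint, 2024.
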